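# Conditional Mutual Information under Block Decoherence: A Characterization of Product States and the Critical Block Size of Gibbs States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which lattice states keep a finite Markov length when the sites are grouped into disjoint cubes and an arbitrary channel acts on each cube. In dimension $d\ge2$, the only translation-invariant states that do so for every cube size are product states. For high-temperature Gibbs states of translation-invariant, finite-range Hamiltonians, commuting or not, we find the critical size up to a constant factor. If the cubes have side $L$ and $\beta^2L^{d-1}$ is small, the conditional mutual information (CMI) decays exponentially for all channels. If $\beta^2L^{d-1}$ is large, $d\ge2$, and the Hamiltonian is not a sum of on-site terms, then one layer of measurements, varying from cube to cube, leaves CMI of order $\beta^2L^{d-1}$ between two arbitrarily distant cubes. This order is optimal. The temperature at which decoherence starts to generate long-range CMI therefore grows as the square root of the surface area of a cube. No internal symmetry or stabilizer structure is assumed.

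---

The Markov length, which is the decay length of the conditional mutual information, controls whether local noise can be undone locally [2]. Zhang and Gopalakrishnan [1] studied when single-site noise makes it diverge in a Gibbs state. They showed that it stays finite at high temperature for classical Hamiltonians, and for commuting Hamiltonians under a class of unital channels. They also showed that it can diverge for fault-tolerant cluster states at low temperature. These models therefore have an information-theoretic transition without a thermodynamic one. Decay of CMI is now known for undecohered noncommuting Gibbs states as well [3–5]. The rigorous thermal examples on the other side of the transition use specially designed Hamiltonians [1, 6, 7].

The notion of single-site noise depends on what is called a site. In the introductory examples of Ref. [1], a site already holds two bits or two qubits, and the channel acts on them jointly. Thermodynamics is unaffected by regrouping spins into larger sites. Here we ask whether the information-theoretic transition survives such a regrouping, and which states keep a finite Markov length under all regroupings. The channels never overlap, so they cannot correlate independent blocks. Any long-range CMI has to come from correlations already in the state.

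We find that in two or more dimensions, any correlation in a translation-invariant state is enough. For an interacting Gibbs state at high temperature, long-range CMI becomes possible when $\beta^2L^{d-1}$, the scale of the mutual information between a block and its surroundings, passes a constant. This happens far from the scale $\beta L^{d-1}\sim1$ at which the coupling between blocks ceases to be a small parameter.

*Definitions.*—Each site of $\mathbb Z^d$ has dimension $q$. Distances are $\ell^\infty$ distances, and logarithms are natural. The CMI is $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$. A state has *finite Markov length* if, for some $\xi<\infty$,
$$I(A:C|B)\le \mathrm{poly}(|A|,|C|)\,e^{-\mathrm{dist}(A,C)/\xi}$$
for all disjoint finite sets $A,B,C$. As in Ref. [1], these sets need not cover the lattice.

**Definition 1.** An *$L$-block channel* is a tensor product of arbitrary channels acting on pairwise disjoint cubes of side $L$. For a state $\rho$, let
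$$\varphi_L(r)=\sup I_{\mathcal E[\rho]}(A:C|B),\qquad \Phi_L=\lim_{r\to\infty}\varphi_L(r).$$
The supremum is over $L$-block channels $\mathcal E$, pairs $A,C$ of its cubes at distance at least $r$, and finite unions $B$ of its other cubes.

Thus $\Phi_L$ is the CMI that block decoherence can place between two arbitrarily distant blocks.

Our Hamiltonians are $H=\sum_{j\in\mathbb Z^d}h_j$, where the $h_j$ are the translates of one Hermitian operator of norm at most one, supported in $\{0,\dots,r_0\}^d$ with $r_0\ge1$. We call $H$ *interacting* if it cannot be rewritten as a sum of on-site terms. The Gibbs state $\rho_\beta$ is any limit point of the Gibbs states on growing tori.

*An Example of Block Decoherence.*—Suppose neighboring blocks share $n$ independent pairs of uniform bits, and the bits of a pair agree with probability $(1+\theta)/2$. Each block draws a private random bit, its *pad*, and adds it to all its bits. A majority vote over a common face reveals the sum of the two pads with error probability at most $e^{-n\theta^2/2}$. This is the repetition step of advantage distillation [8]. The outputs reveal nothing about any one pad, because flipping every bit is a symmetry of the input. Sums that are known while the summands stay hidden are the source of CMI.

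In a Gibbs state $\theta\sim\beta$ and $n\sim L^{d-1}$, which suggests the parameter $\beta^2L^{d-1}$. In a general state, however, the pairs are dependent and the flip is not a symmetry. Each face may leak a little information about its pads, and the leaks accumulate with distance. The main task is to control this leakage without any symmetry.

*Finite Markov Length for Small Blocks.*—We first show that no channel works above the temperature scale suggested by the example.

**Theorem 1.** (Informal) For the Gibbs states above, if $\beta^2L^{d-1}$ is smaller than a constant depending on $d,q,r_0$, then every $L$-block channel leaves a finite Markov length
$$\xi=O\!\left(\frac{L}{\log\left(1/(\beta^2L^{d-1})\right)}\right).$$

The proof is in Appendix A. Following Kim, Yang and Lee [4], we write $\rho_\beta$ as a mixture of product states with classical labels, and derive a recursion by resampling labels. The new difficulty is that the conditional law of a whole block can vary with its surroundings by a factor $e^{\Theta(\beta L^{d-1})}$. In mean square, however, it varies only by $O(\beta^2L^{d-1})$. We show that mean-square control suffices even when the conditioning system is quantum.

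*Long-Range CMI for Large Blocks.*—Our main result applies to arbitrary translation-invariant states, including ground states and Gibbs states at any temperature.

**Theorem 2.** (Informal) Let $d\ge2$. A translation-invariant state has finite Markov length after every block channel, of every block size, if and only if it is a product state. For any other translation-invariant state there is an $L_0$ such that either $\varphi_{L_0}(r)$ is not $o(r^{-2d-1})$, or $\Phi_L=\Omega(L^{d-1})$ as $L\to\infty$.

At high temperature, the same construction matches Theorem 1.

**Theorem 3.** (Informal) Let $d\ge2$ and let $H$ be interacting. If $\beta$ is small enough and $\beta^2L^{d-1}$ is large enough, both depending on $H$, then
$$\Phi_L=\Theta(\beta^2L^{d-1}).$$

The proofs are in Appendices B and C and have three steps.

1. We stack the cubes like bricks, so that a correlation along a single axis connects them into a planar lattice. On each face we measure many well-separated copies of one correlated pair of observables.
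2. Each cube draws several pads subject to linear constraints. The constraints form a concatenated network that tolerates both errors and leaks, provided they are sparse at every scale.
3. Leakage does not come with a set of faulty locations, so we construct one. We take the pure state whose amplitudes are the square roots of the outcome probabilities, and define faults to be its phase errors. Decay of CMI at the small scale $L_0$ makes these faults sparse.

In this way, decay of CMI under small blocks is what allows large blocks to generate long-range CMI.

*Discussion.*—For every interacting Hamiltonian of the above form in $d\ge2$, and all large $L$, long-range CMI first appears at a temperature of order $L^{(d-1)/2}$. The transition found in Ref. [1] therefore occurs in all these models once sites are grouped, and its location depends on the grouping. The restriction $d\ge2$ is necessary: for $d=1$, Theorem 1 covers every $L$ at a fixed high temperature.

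Our channels are not translation invariant, and their outputs are classical. We do not know whether translation-invariant channels always suffice. We have not optimized constants, and we do not prove that the transition is sharp inside the constant-factor window between Theorems 1 and 3.

## Appendix A: Finite Markov Length under Arbitrary Block Channels

In this appendix $c,K,K_1,K_2$ are positive constants depending only on $d,q,r_0$. The value of $K$ may change between lines. Put
$$t=\beta L^{(d-1)/2}.$$

**Theorem A.1.** Let $\mathcal E$ be an $L$-block channel, and let $A,B,C$ be disjoint finite unions of its cubes.

(i) If $0<t\le c$, then
$$I_{\mathcal E[\rho_\beta]}(A:C|B)\le K\min(|A|,|C|)\;t^{\,\mathrm{dist}(A,C)/(2(r_0+1)L)}.$$

(ii) If $\beta\le c$ and $A$ is one cube, then $I_{\mathcal E[\rho_\beta]}(A:C|B)\le Kt^2$.

When the cubes tile the lattice, general sets of sites reduce to this case. Partial traces can be absorbed into $\mathcal E$, and moving sites from $B$ into $A$ or $C$ cannot decrease the CMI. When the cubes do not tile the lattice, Theorem 1 is claimed only for unions of cubes.

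We work on a torus large enough to contain $ABC$ isometrically. All bounds are uniform in the torus and pass to the limit.

### 1. Preliminaries

Let $\mathrm{tr}$ be the normalized trace and $p=q^2-1$. Choose traceless Hermitian single-site operators $P_1,\dots,P_p$ with $\mathrm{tr}[P_\alpha P_{\alpha'}]=\delta_{\alpha\alpha'}$. To a label $x=(\alpha,\pm)$ associate
$$\sigma_x=\frac1q\Big(I\pm\frac{P_\alpha}{\sqrt q}\Big),\qquad G_x=I\pm p\sqrt q\,P_\alpha .$$
Each $\sigma_x$ is a state, since $\|P_\alpha\|\le\sqrt q$. Averaging uniformly over the $2p$ labels gives
$$\mathbb E_xG_x=I,\qquad \mathbb E_x\mathrm{Tr}[OG_x]\,\sigma_x=O=\mathbb E_x\mathrm{Tr}[O\sigma_x]\,G_x.\tag{A1}$$
For a labeling $x$ of a set $\Lambda$ of sites, let $\sigma_x,G_x$ be the tensor products, and let $Z(x)=\mathrm{tr}[e^{-\beta H}G_x]$. By (A1), the marginal of the Gibbs state on $\Lambda$ is
$$\sum_x\mu(x)\,\sigma_x,\qquad \mu(x)=(2p)^{-|\Lambda|}\,\frac{Z(x)}{Z(\emptyset)}.\tag{A2}$$
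The marginals of $\mu$ have the same form.

The next lemma is the representation of Ref. [4], with a different choice of $\sigma_x$. It refines the separability theorem of Ref. [9].

**Lemma A.1.** For $\beta\le c$, we have $Z(x)>0$ and $\log Z(x)=\sum_\Gamma\Psi_\Gamma(x)$. Here $\Gamma$ runs over connected clusters of Hamiltonian terms, and $\Psi_\Gamma(x)$ is real and depends only on the restriction of $x$ to the support of $\Gamma$. If $|\Gamma|$ counts terms with multiplicity, then for every site $i$ and every $n\ge1$,
$$\sum_{\Gamma:\ i\in\mathrm{supp}\,\Gamma,\ |\Gamma|\ge n}\ \max_x|\Psi_\Gamma(x)|\le(K_1\beta)^n.\tag{A3}$$
The clusters of size one have $\Psi_\Gamma(x)=\mathrm{tr}[(e^{-\beta h_j}-I)G_x]$.

*Proof.* Let $\gamma$ be a set of terms with connected overlap graph. Let $Q_\gamma$ be the part of the Taylor series of $e^{-\beta H}$ that uses exactly the terms of $\gamma$. It is Hermitian, and $\|Q_\gamma\|\le(e^\beta-1)^{|\gamma|}$.

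The operator $e^{-\beta H}$ is the sum of $\prod_\gamma Q_\gamma$ over families with disjoint supports. Hence $Z(x)$ is a polymer partition function with real weights $\mathrm{tr}[Q_\gamma G_x]$, of modulus at most $(K\beta)^{|\gamma|}$.

The Kotecký–Preiss theorem [10] gives a constant $z_0>0$ with the following property. For weights bounded by $z_0^{|\gamma|}$, the partition function is the exponential of its absolutely convergent cluster series. Moreover, the clusters through a given site, evaluated with weights $z_0^{|\gamma|}$, have absolute sum at most one. With our weights, each cluster gains a factor $(K\beta/z_0)^{|\Gamma|}$. This gives (A3). ∎

We also use Külske's concentration inequality [11, Theorem 1]. Suppose that the Dobrushin interdependence matrix of a distribution has row and column sums at most $1/2$. If changing coordinate $i$ changes a function $V$ by at most $\delta_i$, then $\Pr(V-\mathbb EV\ge u)\le\exp(-u^2/(8\sum_i\delta_i^2))$ for $u\geq 0$. Applying this to $\pm V$ and integrating gives
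$$\mathbb E\,e^{\lambda(V-\mathbb EV)}\le \exp\Big(K\lambda^2\sum_i\delta_i^2\Big),\qquad\lambda\in\mathbb R.\tag{A4}$$

### 2. Mean-Square Contraction with Quantum Conditioning

Contraction of CMI under quantum conditioning is studied in Ref. [12]. We need a version with several length scales. Its proof uses the standard integral formula for the Hessian of the entropy [13].

**Lemma A.2.** Let $R,X$ be classical and $W$ quantum, in any joint state. Draw $Y$ from a positive kernel $T(\cdot|X)$. Let $X_0,\dots,X_m$ be functions of $X$, where $X_0$ is constant and $X_r$ determines $X_{r-1}$. Let $T_r(\cdot|x)$ be probability kernels depending on $x$ only through $X_r$, with $T_m=T$. Define $a_r\ge0$ by
$$a_r^2=\max_x\sum_y\frac{\big(T_r(y|x)-T_{r-1}(y|x)\big)^2}{T(y|x)},\qquad r\ge1.$$
If $\sum_{r\ge1}a_r\le1$, then
$$I(R:Y|W)\le\sum_{r\ge1}a_r\,I(R:X_r|W).$$

*Proof.* Put $a_0=1-\sum_{r\ge1}a_r$. It suffices to show that
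$$\mathcal G=\sum_{r\ge0}a_rS(X_rW)-S(YW)$$
is concave in the state $\bigoplus_x\rho_x$ of $XW$. Indeed, Jensen's inequality over the values of $R$ then gives $I(R:YW)\le\sum_{r\ge0}a_rI(R:X_rW)$, and we subtract $I(R:W)$. By continuity we may assume $\rho_x>0$ for all $x$.

Let $\mathsf L_\rho,\mathsf R_\rho$ denote left and right multiplication by $\rho$. Minus the second derivative of $S(\rho)$ in a direction $\delta$ is
$$\int_0^\infty\big\langle\delta,(\mathsf L_\rho+s\mathsf R_\rho)^{-1}\delta\big\rangle\frac{ds}{1+s}.$$
Fix $s$ and a direction $\bigoplus_x\delta_x$, and write $\|w\|_x^2=\langle w,(\mathsf L_{\rho_x}+s\mathsf R_{\rho_x})w\rangle$. For positive $\mathsf M$ we have $\langle\delta,\mathsf M^{-1}\delta\rangle=\max_w\,[2\,\mathrm{Re}\langle w,\delta\rangle-\langle w,\mathsf Mw\rangle]$. The quadratic forms for $YW$ and $X_rW$ are therefore
$$Q_Y=\max_{(w_y)}\sum_{x,y}T(y|x)\big[2\,\mathrm{Re}\langle w_y,\delta_x\rangle-\|w_y\|_x^2\big],$$
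$$Q_r=\max_{u_r}\sum_x\big[2\,\mathrm{Re}\langle u_r(x),\delta_x\rangle-\|u_r(x)\|_x^2\big],$$
where $u_r$ depends on $x$ only through $X_r$. We must show that $Q_Y\le\sum_{r\ge0}a_rQ_r$.

Given $(w_y)$, let $\bar w_r(x)=\sum_yT_r(y|x)w_y$ and $\bar w=\bar w_m$. Choose
$$u_0=\bar w_0,\qquad u_r=\bar w_0+(\bar w_r-\bar w_{r-1})/a_r,$$
omitting indices $r\ge1$ with $a_r=0$. Then $\sum_{r\ge0}a_ru_r=\bar w$, so the linear terms agree.

For the quadratic terms fix $x$, and put $\mathrm{Var}=\sum_yT(y|x)\|w_y-\bar w\|_x^2$. Since $T_r-T_{r-1}$ sums to zero, Cauchy–Schwarz gives $\|\bar w_r-\bar w_{r-1}\|_x^2\le a_r^2\,\mathrm{Var}$. The mean minimizes the mean-square deviation, so
$$\sum_{r\ge0}a_r\|u_r\|_x^2\le\|\bar w\|_x^2+\sum_{r\ge1}a_r\|u_r-u_0\|_x^2\le\|\bar w\|_x^2+\mathrm{Var}=\sum_yT(y|x)\|w_y\|_x^2 .$$
This proves the required inequality. ∎

### 3. Resampling a Block

Let $X$ have law $\mu$ on $\Lambda=ABC$, and fix one cube $v$ of $\Lambda$. Let $N_r$ consist of the other cubes of $\Lambda$ within distance $rr_0$ of $v$. There are at most $(3+2rr_0)^d$ of them, and $N_0=\emptyset$. Let $T_r$ be the conditional law of $X_v$ given $X_{N_r}$, and let $T$ be its conditional law given $X_{\Lambda\setminus v}$.

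**Lemma A.3.** If $\beta\le c$, then $I(X_v:X_{\Lambda\setminus v})\le Kt^2$. If $t\le c$, the numbers $a_r$ of Lemma A.2 satisfy $a_r\le(K_2t)^r$.

*Proof.* Up to a constant, $\log T_r(y|x)=\log Z(y,x_{N_r})-\log Z(x_{N_r})$. For $s>r$, a cluster therefore contributes to $\log(T_s/T_r)$ only if it meets both $v$ and $N_s\setminus N_r$.

The support of $\Gamma$ has diameter at most $r_0|\Gamma|$. Let layer $n$ consist of the sites of $v$ whose distance to the complement of $v$ lies in $((n-1)r_0,nr_0]$. Each layer has at most $b=2dr_0L^{d-1}$ sites.

Fix $x$ and let $V_r(y)=\log(T_r(y|x)/T_0(y))$. By (A3), changing one label in layer $n$ changes $V_r$ by at most $4(K_1\beta)^n$. Hence $\sum_i\delta_i^2\le Kt^2$.

The Dobrushin coefficient of $T_0$ between sites $i$ and $j$ is at most $K\sum_\Gamma\max|\Psi_\Gamma|$, summed over clusters containing both sites. By (A3), the row and column sums are $O(\beta)$. Thus (A4) applies to $V_r$ under $T_0$. Write $\mathbb E_0$ for the expectation under $T_0$. We have $\mathbb E_0e^{V_r}=1$, and so $\mathbb E_0V_r\le0$.

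By Jensen's inequality and (A4),
$$\mathrm{KL}(T_r\|T_0)\le\log\mathbb E_0e^{2V_r}\le Kt^2.$$
Taking $r$ large and averaging over $x$ proves the first claim.

Now let $t\le c$ and $r\ge1$. A cluster contributing to $\log(T/T_r)$ meets layer $1$ and has size at least $r+1$. Since $\beta\le t$,
$$|\log(T/T_r)|\le4b(K_1\beta)^{r+1}\le(Kt)^{r+1}.\tag{A5}$$
For $r\ge2$ this gives $|T_r-T_{r-1}|\le(Kt)^rT$, and hence $a_r\le(Kt)^r$. It also gives $T\ge T_1/2$. Therefore
$$a_1^2\le2\max_x\big(\mathbb E_0e^{-V_1}-1\big)=2\max_x\big(\mathbb E_0e^{V_1}\,\mathbb E_0e^{-V_1}-1\big)\le Kt^2,$$
by (A4) with $\lambda=\pm1$. ∎

### 4. Proof of Theorem 1 (formally Theorem A.1)

By (A2), the state $\mathcal E[\rho_\beta]$ on $\Lambda$ arises by letting each cube $v$ prepare a quantum system $W_v$ from $X_v$. Part (ii) follows from $I(A:C|B)\le I(A:BC)$, data processing, and Lemma A.3.

For part (i) we use a recursion of the kind in Refs. [4, 14]. Define
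$$\mathcal I(v)=\sup_W I(X_A:X_v|W)\le L^d\log(2p).$$
The supremum is over all $W=(W_u)_u$ in which each cube $u$ of $\Lambda$ independently prepares a finite-dimensional system from $X_u$. Such a system may be trivial, and it may include a copy of $X_u$. The chain rule then gives, for any union $N$ of cubes,
$$I(X_A:X_N|W)\le\sum_{u\in N}\mathcal I(u).\tag{A6}$$

Let $v$ lie outside $A$, and let $W'$ be $W$ without $W_v$. Then
$$I(X_A:X_v|W)\le I(X_A:X_vW_v|W')=I(X_A:X_v|W').$$
Apply Lemma A.2, with source $X_{\Lambda\setminus v}$, $R=X_A$ and $Y=X_v$. Together with Lemma A.3 and (A6), it gives
$$\mathcal I(v)\le\sum_{r\ge1}(K_2t)^r\sum_{u\in N_r}\mathcal I(u).$$

Put $\Delta(v)=\mathrm{dist}(v,A)/(2(r_0+1)L)$ and $\mathcal I_*=\max_v\mathcal I(v)t^{-\Delta(v)}$. For $u\in N_r$ we have $\Delta(v)\le\Delta(u)+r/2$. So for $v$ outside $A$ and small $c$,
$$\mathcal I(v)t^{-\Delta(v)}\le\mathcal I_*\sum_{r\ge1}(3+2rr_0)^d\big(K_2\sqrt t\big)^r\le\mathcal I_*/2.$$
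Either $\mathcal I_*=0$, or the maximum is attained in $A$. In both cases $\mathcal I(v)\le L^d\log(2p)\,t^{\Delta(v)}$.

Finally, data processing and (A6) give
$$I(A:C|B)\le I(X_A:X_C|W_B)\le\sum_{v\in C}\mathcal I(v).$$
Exchanging $A$ and $C$ gives the prefactor $\min(|A|,|C|)$. ∎

## Appendix B: Planar Networks That Tolerate Errors and Leaks

This appendix is combinatorial. We use normal factor graphs [15], concatenation with local routing [16], and a multiscale notion of sparsity in the style of Gács [17].

### 1. Preliminaries

A *network* is a finite graph with two additional dangling edges $e_A,e_C$. Each dangling edge is attached to one node, called a *terminal*. The other edges are *internal*. Every node $u$ has a set $\partial u$ of at most $8$ incident edges, and a linear code $\mathcal C_u\subseteq\mathbb F_2^{\partial u}$. A node of degree two with code $\{00,11\}$ is a *repeater*.

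An *assignment* $s$ chooses a word $s_u\in\mathcal C_u$ at each node. Its *mismatch* on an internal edge $e=uv$ is $s_u(e)+s_v(e)$. Its values on the dangling edges are $s(e_A)$ and $s(e_C)$. A *configuration* is an assignment $\ell$ without mismatches, so it gives each edge a single value $\ell(e)$.

**Definition B.1.** A set $S$ of internal edges is *harmless* if:

- (H1) every assignment whose nonzero mismatches lie in $S$ has $s(e_A)=s(e_C)$;
- (H2) some configuration $\ell$ vanishes on $S$ and has $\ell(e_A)=1$.

Property (H1) will protect against errors on $S$, and (H2) against leaks on $S$.

A *layout* places the nodes at points of $\mathbb Z^2$, called *cells*. Each cell holds at most $49$ nodes, and each internal edge joins nearest-neighbor cells.

### 2. Concatenation

The *expansion* of a network $\mathcal N$ is defined as follows. Replace each node $u$ by four copies $u_{ij}$, with $i,j\in\{1,2\}$, each with code $\mathcal C_u$. Replace each edge $e$ by a node $[e]$. For each endpoint $u$ of $e$, join $u_{ij}$ to $[e]$ by a *wire* $(u,e,i,j)$, which is a path whose interior nodes are repeaters. We say that $u$ *owns* the edges of this wire. If $e$ is dangling, then $[e]$ inherits the dangling edge.

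The code at $[e]$ consists of the words $(b_{uij})$ such that, for some bit $\lambda$ and every endpoint $u$ of $e$,
$$b_{ui1}=b_{ui2}\quad(i=1,2),\qquad b_{u11}+b_{u21}=\lambda .$$
The dangling edge, if present, must carry $\lambda$. We call $\lambda$ the *logical value*. All degrees remain at most $8$.

**Lemma B.1.** Suppose $S$ violates (H1) or (H2) in the expansion of $\mathcal N$. Then there are sets $J_u\subseteq\partial u$ with
$$|J_u|\le\tfrac12\,\#\{\text{edges of }S\text{ owned by }u\},$$
such that $S'=\bigcup_uJ_u$ contains a dangling edge or violates the same property in $\mathcal N$.

*Proof.* Suppose an assignment $s$ witnesses the failure of (H1). For each $u$, choose the index $j=j(u)$ for which the wires $(u,\cdot,\cdot,j)$ contain the fewest edges of $S$. Let $J_u$ consist of those $e$ for which one of the wires $(u,e,\cdot,j)$ meets $S$. The size bound holds by the choice of $j$.

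Put $s'_u=s_{u_{1j}}+s_{u_{2j}}\in\mathcal C_u$. If $e\notin J_u$, then $s'_u(e)$ is the logical value at $[e]$. So the mismatches of $s'$ lie in $S'$. If $S'$ has no dangling edge, then also $s'(e_A)\ne s'(e_C)$.

Now suppose (H2) fails. Choose $i(u)$ so that the wires $(u,\cdot,i(u),\cdot)$ contain the fewest edges of $S$, and define $J_u$ from these wires. Suppose $S'$ has no dangling edge and satisfies (H2) with a configuration $\ell$. Give the wire $(u,e,i,j)$ the value $\ell(e)$ if $i=i(u)$, and $0$ otherwise. This is a configuration of the expansion, with logical values $\ell(e)$. It vanishes on $S$ and is $1$ on $e_A$, a contradiction. ∎

**Lemma B.2.** Let $\mathcal N$ have a layout, and divide every cell into $m\times m$ subcells, with $m=600$. With suitable wire lengths, the expansion has a layout in the subcells with two further properties. Each terminal stays inside its old cell. The edges owned by $u$ lie inside the cell of $u$ and its neighbors.

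*Proof.* Put $u_{ij}$ in the cell of $u$, and $[e]$ in the cell of one endpoint of $e$. A cell receives at most $49(4+8)\le m$ nodes, which we place at distinct subcells on its diagonal. Route each wire from $u_{ij}$ horizontally to the column of $[e]$, and then vertically. Put a repeater in each intermediate subcell.

A horizontal segment through a given subcell starts at one of at most three nodes. These are the diagonal nodes of that row in the same cell and in its two horizontal neighbors. So there are at most $24$ such segments, and likewise at most $24$ vertical ones. Each subcell therefore holds at most $49$ nodes. ∎

Fix $D\ge1$. Let $\mathcal N_D$ be a path of three repeaters in the cells $(0,0),(1,0),(2,0)$, with the dangling edges at its ends. Obtain $\mathcal N_{k-1}$ from $\mathcal N_k$ by Lemma B.2, down to $\mathcal N_0$.

We measure lengths in cells of $\mathcal N_0$. A cell of $\mathcal N_k$ then has side $m^k$, and the terminals of $\mathcal N_0$ are at least $m^D$ apart. The *position* of an edge of $\mathcal N_k$ is the lower-left corner, in $m^k\mathbb Z^2$, of the cell of one chosen endpoint. Fewer than $400$ edges of $\mathcal N_k$ share a position. Distances between edges refer to their positions.

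### 3. Sparse Sets

Put $M=m^{22}$.

**Definition B.2.** Let $S$ be a set of internal edges of $\mathcal N_0$, and let $b\in\{2,3\}$.

- $S$ is *$(b,0)$-dense* at $p$ if it contains an edge with position $p$.
- For $\nu\ge1$, $S$ is *$(b,\nu)$-dense* at $p\in M^\nu\mathbb Z^2$ if it is $(b,\nu-1)$-dense at $b$ points of $M^{\nu-1}\mathbb Z^2$ that are within $4M^\nu$ of $p$ and pairwise at least $30M^{\nu-1}$ apart.
- $S$ is *sparse* if, for every $\nu\ge0$, it is $(2,\nu)$-dense at no point within $M^{\nu+1}$ of a terminal.

Being $(b,\nu)$-dense at $p$ depends only on the edges within $5M^\nu$ of $p$.

**Lemma B.3.** The union of two sparse sets is harmless.

*Proof.* Suppose $S_0$ is not harmless. Apply Lemma B.1 repeatedly, obtaining sets $S_1,S_2,\dots$ in $\mathcal N_1,\mathcal N_2,\dots$. Stop at the first $S_k$ that contains a dangling edge, or at $k=D$. The empty set is harmless in $\mathcal N_D$. So in either case $S_k$ contains an edge $e_*$ within $2m^k$ of a terminal of $\mathcal N_0$.

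Let $U\subseteq S_j$ with $1\le j\le k$. Each edge of $U$ belongs to $J_u$ for one of its endpoints $u$. These endpoints therefore own at least $2|U|$ edges of $S_{j-1}$, all within $3m^j$ of $U$. Iterating gives, for $e\in S_j$ and $i\le j$,
$$S_{j-i}\text{ has at least }2^i\text{ edges within }4m^j\text{ of }e.\tag{B1}$$

Take $i=22$. At most $400\cdot59^2$ edges of $\mathcal N_{j-22}$ are closer than $30m^{j-22}$ to a given one, and $2^{22}>2\cdot400\cdot59^2$. We can thus choose three of the edges in (B1) that are pairwise at least $30m^{j-22}$ apart. By induction, $S_0$ is $(3,\nu)$-dense at the position of every edge of $S_{22\nu}$, whenever $22\nu\le k$.

Let $\nu=\lfloor k/22\rfloor$. By (B1) applied to $e_*$, the set $S_{22\nu}$ has an edge within $6m^k\le M^{\nu+1}$ of a terminal. So $S_0$ is $(3,\nu)$-dense at such a point.

Finally, if $S\cup S'$ is $(3,\nu)$-dense at $p$, then $S$ or $S'$ is $(2,\nu)$-dense at $p$. This follows by induction on $\nu$, because two of the three points must be $(2,\nu-1)$-dense for the same set. Hence $S_0$ is not a union of two sparse sets. ∎

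**Lemma B.4.** There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $S$ be a random set of internal edges of $\mathcal N_0$ such that:

- (a) each edge lies in $S$ with probability at most $\delta_0$;
- (b) for every $\nu\geq0$ and all $p,p'$ at least $30M^\nu$ apart, an event determined by the edges within $5M^\nu$ of $p$ and an event determined by those within $5M^\nu$ of $p'$ have covariance at most $\delta_02^{-\nu}$.

Then $S$ is sparse with probability at least $1-10^{-3}$.

*Proof.* Let $\epsilon_\nu$ be the largest probability of being $(2,\nu)$-dense at a point, and let $M_1=(8M+1)^4$. Then $\epsilon_0\le400\delta_0$. A union bound over pairs of points gives
$$\epsilon_{\nu+1}\le M_1(\epsilon_\nu^2+\delta_02^{-\nu}).$$
If $16M_1^2\delta_0\le1$, induction gives $\epsilon_\nu\le4M_1\delta_02^{-\nu}$. The probability of not being sparse is at most $2(2M+1)^2\sum_\nu\epsilon_\nu$. This is below $10^{-3}$ for small $\delta_0$. ∎

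## Appendix C: Long-Range CMI from an Arbitrary Correlation

Theorems 2 and 3 both follow from the next statement. In it and its proof, constants depend only on $d$.

**Theorem C.1.** Let $d\ge2$ and let $\rho$ be translation invariant. Suppose two cubes of side $L_0$ that share a full face carry Hermitian operators $f$ and $g$ with
$$\|f\|,\|g\|\le1,\qquad\langle f\rangle=\langle g\rangle=0,\qquad\langle fg\rangle=\theta>0.$$
Suppose also that $\varphi_{L_0}(r)\le\kappa r^{-2d-1}$ for all $r\ge R$, where $R\ge L_0$ is an integer. There is $c>0$ such that, if $\kappa\le c\theta^2$ and $c\theta^2(L/R)^{d-1}\ge1$, then
$$\Phi_L\ge c\,\theta^2(L/R)^{d-1}.$$

Permuting the axes, we take the shared face to be normal to the first axis. Since $\theta\le1$, choosing $c$ small makes $L/R$ larger than any constant we need.

### 1. Constructing the Channel

Assign to the cell $(p_1,p_2)\in\mathbb Z^2$ the cube of side $L$ with corner
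$$\big(L(p_1+p_2),\ \lceil L/2\rceil p_1-\lfloor L/2\rfloor p_2,\ 0,\dots,0\big).$$
We call these cubes *bricks*. They are disjoint. The bricks of nearest-neighbor cells share a face normal to the first axis, of size at least $\lfloor L/2\rfloor\times L^{d-2}$. Cells at distance $s$ have bricks at distance at least $Ls/2-L$.

A *probe* is a translate of the two $L_0$-cubes, placed across such a face with one half in each brick. On the two halves we measure $(I\pm f)/2$ and $(I\pm g)/2$. The outcomes $x,y\in\mathbb F_2$ have the law
$$\pi(x,y)=\tfrac14\big(1+(-1)^{x+y}\theta\big),$$
which is invariant under flipping both bits. Each face has room for $\Omega((L/R)^{d-1})$ probes, with all probes in the lattice pairwise at least $R$ apart.

Let $n$ be the least odd integer with $e^{-n\theta^2/2}\le\delta_0/2$. Take $N$ copies of $\mathcal N_0$ with the same layout. Give each internal edge of each copy $n$ probes of its own, on the face between its endpoints. Fewer than $400$ edges of one copy cross any face, and $n=O(\theta^{-2})$. For small $c$ we can therefore take
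$$N\ge2c\,\theta^2(L/R)^{d-1}.\tag{C1}$$

The channel on a brick performs the following steps.

1. It measures its halves of the assigned probes.
2. For each node $u$ in its cell, in each copy, it draws an independent uniform word $s_u\in\mathcal C_u$.
3. For each internal edge $e\in\partial u$, it adds $s_u(e)$ to its $n$ outcomes on $e$, and outputs the results.
4. If it holds a terminal, it also outputs the $N$ bits $s(e_A)$ or $s(e_C)$.

There are at most $3L^{d-1}\le L^d$ output bits. They are written into the sites of the brick, and everything else in the brick is reset.

Let $A,C$ be the terminal bricks and $B$ the other bricks used. Let $Y$ collect all outputs of step 3, and let $s_A,s_C\in\mathbb F_2^N$ be the outputs of step 4. The chain rule gives
$$I(A:C|B)\ge I(s_A:s_C|Y)=S(s_A|Y)-S(s_A|Ys_C).\tag{C2}$$

### 2. Bit Errors and Phase Errors

Let $P(z)$ be the joint law of all probe outcomes before padding. Define the auxiliary vector
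$$|\psi\rangle=\sum_z\sqrt{P(z)}\,|z\rangle .$$
Fix one copy of the network. For an internal edge $e$ of this copy, let $\mathsf X_e$ flip all $2n$ bits belonging to $e$. We define two random sets of edges by two separate measurements of $|\psi\rangle$.

- The *bit-error set* $E$ is obtained by measuring $z$. It contains $e$ if most probes of $e$ have $x\ne y$.
- The *phase-error set* $F$ is obtained by measuring the commuting operators $\mathsf X_e$. It contains $e$ if the outcome is $-1$.

We will use the following standard fact. If $\tilde\psi$ is built in the same way from a law $\tilde P$, then the expectations of any projector in $\psi$ and $\tilde\psi$ differ by at most
$$\|\psi-\tilde\psi\|\le\sqrt{\mathrm{KL}(P\|\tilde P)}.\tag{C3}$$

The next lemma turns conditional independence into clustering of a nonnegative wavefunction. Related arguments appear in Refs. [18, 19].

**Lemma C.1.** Split $z$ into five parts $U,U',V,V',W$. Suppose that $I(U:VV'W|U')$, $I(V:U'W|V')$ and $I(U':V')$ are at most $\gamma$. Then projectors $O_U$ on $U$ and $O_V$ on $V$ have covariance at most $5\sqrt\gamma$ in $\psi$.

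*Proof.* Let $\tilde P(z)=P(z_{U'V'W})P(z_U|z_{U'})P(z_V|z_{V'})$. Then $\mathrm{KL}(P\|\tilde P)$ is the sum of the first two informations, so it is at most $2\gamma$.

Let $o_U(z_{U'})\in[0,1]$ be the expectation of $O_U$ in the vector with amplitudes $\sqrt{P(\cdot|z_{U'})}$, and define $o_V(z_{V'})$ likewise. The covariance of $O_U$ and $O_V$ in $\tilde\psi$ equals that of $o_U$ and $o_V$ under $P$. By Pinsker's inequality it is at most $\sqrt{\gamma/2}$. By (C3), passing to $\psi$ changes it by at most $3\sqrt{2\gamma}$. ∎

**Lemma C.2.** For small $c$, each of $E$ and $F$ is sparse with probability at least $1-10^{-3}$.

*Proof.* Measuring the half-probes is an $L_0$-block channel. Let $i$ be a half-probe, $J$ a set of half-probes at distance at least $r\ge R$ from it, and $J'$ any set of other half-probes. At most $Ks^{d-1}$ half-probes are at distance exactly $s\ge R$ from $i$. The chain rule therefore gives
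$$I(z_i:z_J|z_{J'})\le\sum_{s\ge r}Ks^{d-1}\varphi_{L_0}(s)\le K\kappa\,r^{-d-1}.\tag{C4}$$
We verify the two conditions of Lemma B.4.

(a) Fix $e$. Let $\tilde P$ be the product of $\pi^{\otimes n}$ on the probes of $e$ and the true marginal on all other probes. Each probe has marginal $\pi$. So $\mathrm{KL}(P\|\tilde P)$ is at most the sum, over the probes of $e$, of the mutual information between that probe and all others. By (C4) this is at most $Kn\kappa\le Kc$.

In $\tilde\psi$, the operator $\mathsf X_e$ equals $1$ with certainty. By Hoeffding's inequality, the event $e\in E$ has probability at most $\delta_0/2$ in $\tilde\psi$. For small $c$, (C3) now gives (a) for both sets.

(b) Give each probe, in every copy, the position of its edge. Let $U$ contain the probes within $5M^\nu$ of $p$, and $U'$ the other probes within $10M^\nu$ of $p$. Define $V,V'$ from $p'$ in the same way, and let $W$ be the rest.

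Put $r=M^\nu L$. Probes whose positions are at least $5M^\nu$ apart have lattice distance at least $\frac52r-L-2L_0\ge r$. Each of $UU'$ and $VV'$ contains at most $KM^{2\nu}L^{d-1}\le Kr^d$ half-probes. By (C4) and the chain rule, Lemma C.1 applies with
$$\gamma\le K\kappa/r\le KcM^{-\nu}.$$
For either $E$ or $F$, the two events in (b) are projectors on $U$ and $V$. Their covariance is at most $5\sqrt\gamma\le\delta_02^{-\nu}$ for small $c$. ∎

### 3. Bounding the Two Conditional Entropies

**Lemma C.3.** $S(s_A|Ys_C)\le0.012\,N\log2$.

*Proof.* Consider one copy. On each edge, add the two outputs of each probe and take the majority. The result is the mismatch of $s$ plus the indicator of $E$.

Suppose $(s,E)$ and $(s',E')$ give the same results, with $E$ and $E'$ sparse. Then the mismatches of $s+s'$ lie in $E\cup E'$. Lemma B.3 and (H1) give $s(e_A)+s(e_C)=s'(e_A)+s'(e_C)$.

So some function of $Y$ equals $s(e_A)+s(e_C)$ whenever $E$ is sparse. By Lemma C.2 and Fano's inequality, each copy contributes at most the binary entropy of $10^{-3}$. This is below $0.012\log2$. ∎

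The second bound derives privacy from the correctability of phase errors, as in security proofs for key distribution [20].

**Lemma C.4.** $S(s_A|Y)\ge0.936\,N\log2$.

*Proof.* Fix one copy. Its *view* consists of its own padded outcomes together with the unpadded outcomes of all other copies. The other copies' assignments are independent of this view and of the fixed copy's assignment. By the chain rule, it suffices to show that $s(e_A)$ has entropy at least $0.936\log2$ given the view.

Let $\mathcal Z$ be the vector space of configurations, and let $\mathcal Z_\alpha$ consist of those with $\ell(e_A)=\alpha$. The empty set is sparse, hence harmless, so $\mathcal Z_1\ne\emptyset$. In particular $s(e_A)$ is uniform.

Given $s(e_A)=\alpha$, the assignment has the law of $s^0+\ell$. Here $s^0$ is a uniform assignment with $s^0(e_A)=0$, and $\ell$ is independent and uniform in $\mathcal Z_\alpha$. Padding by $\ell$ acts on $z$ as $\mathsf X_\ell=\prod_e\mathsf X_e^{\ell(e)}$. The view is therefore obtained from
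$$\tau_\alpha=\mathbb E_{\ell\in\mathcal Z_\alpha}\,\mathsf X_\ell|\psi\rangle\langle\psi|\mathsf X_\ell$$
by measuring $z$ and padding by $s^0$. These operations do not depend on $\alpha$.

Decompose $\psi=\sum_\chi\psi_\chi$ over the linear functionals $\chi$ on $\mathcal Z$, where $\mathsf X_\ell\psi_\chi=(-1)^{\chi(\ell)}\psi_\chi$. Let $\chi_A(\ell)=\ell(e_A)$. Averaging over $\mathcal Z_\alpha$ gives
$$\tau_\alpha=\sum_\chi|\psi_\chi\rangle\langle\psi_\chi|+(-1)^\alpha\sum_\chi|\psi_\chi\rangle\langle\psi_{\chi+\chi_A}|.$$

For a set $S$ of internal edges, put $\chi_S(\ell)=\sum_{e\in S}\ell(e)$. Then $\|\psi_\chi\|^2=\Pr(\chi_F=\chi)$. Call $\chi$ *good* if $\chi=\chi_S$ for some sparse $S$. By Lemma C.2, the functionals that are not good have total weight at most $10^{-3}$.

The functionals $\chi$ and $\chi+\chi_A$ cannot both be good. Otherwise $\chi_A=\chi_S+\chi_{S'}$ with $S,S'$ sparse. By Lemma B.3 and (H2), some configuration vanishes on $S\cup S'$ and has $\chi_A(\ell)=1$, a contradiction. Cauchy–Schwarz now gives
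$$\tfrac12\|\tau_0-\tau_1\|_1\le\sum_\chi\|\psi_\chi\|\,\|\psi_{\chi+\chi_A}\|\le2\sqrt{10^{-3}}<0.064 .$$

The mutual information between a uniform bit and a classical variable is at most $\log2$ times the total variation distance between the two conditional laws. So the view carries at most $0.064\log2$ of information about $s(e_A)$. ∎

*Proof of Theorem C.1.* By (C1), (C2) and Lemmas C.3 and C.4,
$$I(A:C|B)\ge0.92\,N\log2\ge c\,\theta^2(L/R)^{d-1}.$$
This bound does not depend on $D$, while $\mathrm{dist}(A,C)\ge Lm^D/2-L$. Let $D\to\infty$. ∎

### 4. Proof of Theorem 2 (formally Theorem C.2)

**Theorem C.2.** Let $d\ge2$, and let $\rho$ be translation invariant and not a product of single-site states. There is an $L_0$ such that at least one of the following holds:

(i) $\limsup_{r\to\infty}r^{2d+1}\varphi_{L_0}(r)>0$;

(ii) $\liminf_{L\to\infty}\Phi_L/L^{d-1}>0$.

In either case, some block channel maps $\rho$ to a state that does not have finite Markov length. A product state has finite Markov length after every block channel.

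*Proof.* Suppose every two equal cubes sharing a full face were uncorrelated. Then $\rho$ would factorize across every coordinate hyperplane, and hence over sites. So two such cubes, of some side $L_0$, carry Hermitian operators with nonzero covariance. Centering, rescaling and possibly changing a sign gives $f,g,\theta$ as in Theorem C.1.

If (i) fails, there is an $R\ge L_0$ with $\varphi_{L_0}(r)\le c\theta^2r^{-2d-1}$ for all $r\ge R$. Theorem C.1 then gives (ii).

In either case, some $\varphi_L$ has no exponentially decaying upper bound. For each integer $r$, choose finitely many cubes and channels that achieve at least $\varphi_L(r)/2$. Translate these finite systems to disjoint parts of the lattice. Together they form one $L$-block channel. Its output has CMI at least $\varphi_L(r)/2$ between two sets of $L^d$ sites at distance at least $r$, for every $r$.

If $\rho$ is a product state, the output of an $L$-block channel is a product over cubes and remaining sites. Its CMI vanishes whenever $\mathrm{dist}(A,C)\ge L$. ∎

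### 5. Proof of Theorem 3 (formally Theorem C.3)

**Theorem C.3.** Let $d\ge2$ and let $H$ be interacting. There are $c_H,K_H>0$ such that, if $\beta\le c_H$ and $\beta^2L^{d-1}\ge K_H$, then $\rho_\beta$ satisfies
$$c_H\,\beta^2L^{d-1}\le\Phi_L\le K_H\,\beta^2L^{d-1}.$$

*Proof.* The upper bound is Theorem A.1(ii).

For the lower bound, expand $H$ in tensor products of $I$ and the $P_\alpha$, collecting equal terms. Since $H$ is interacting, some product acting on at least two sites has a coefficient $\lambda\ne0$. A coordinate hyperplane splits this product as $f_0\otimes g_0$, with both factors traceless. They fit in two cubes of side $L_0=r_0+1$ that share a full face.

For an operator $O$ on these two cubes, Lemma A.1, (A1) and (A2) give
$$\langle O\rangle=\mathrm{tr}\,O-\beta\sum_j\big(\mathrm{tr}[Oh_j]-\mathrm{tr}\,O\ \mathrm{tr}\,h_j\big)+O(\beta^2).$$
Thus $\langle f_0\rangle$ and $\langle g_0\rangle$ are $O(\beta)$, and $\langle f_0g_0\rangle=-\lambda\beta+O(\beta^2)$. Centering, rescaling and choosing the sign gives $f,g$ with $\theta=\Theta(\beta)$.

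For small $\beta$ we have $\beta L_0^{(d-1)/2}\le\sqrt\beta$. Theorem A.1(i) then gives $\varphi_{L_0}(r)\le K\beta^{8r/R}$, with $R=32(r_0+1)L_0$. For $r\ge R$ and $\beta\le1/e$,
$$\varphi_{L_0}(r)\le K\beta^4e^{-4r/R}\le K'\beta^4r^{-2d-1}.$$
So $\kappa=K'\beta^4$ is at most $c\theta^2$ for small $\beta$. Since $R$ does not depend on $\beta$, Theorem C.1 gives the lower bound. ∎

### 6. Comparison with Earlier Work

Kim, Yang and Lee [4] prove decay of CMI for arbitrary marginals of high-temperature Gibbs states. Appendix A uses their representation and the structure of their recursion, and we regard its case $L=1$ as a small extension of their argument. They resample a label through a convex mixture with a large component independent of the surroundings. For a whole cube, that approach calls for small $\beta L^{d-1}$. Lemmas A.2 and A.3 replace this by small $\beta^2L^{d-1}$, which Theorem 3 shows is the correct condition.

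Harley and König [7], developing an idea discussed in Refs. [21, 22], generate long-range entanglement in a planar network with local stochastic noise. They obtain a two-dimensional stabilizer Hamiltonian with long-range localizable entanglement at low temperature. Appendix B is a classical relative of these concatenated schemes. They obtain entanglement from a designed state. We obtain CMI from a state that is given to us, whose faults are not known to be local stochastic and are controlled only by an entropic bound.

Newsom and Levin [23] show that weak finite-depth channel circuits destabilize the Markov length of any translation-invariant state with a rank-deficient marginal. Negari, Zou and Hsieh [24] obtain algebraically decaying CMI from a product state under a local Lindbladian. Both mechanisms apply to product states, so they rely on overlapping operations. Our channels are strong but do not overlap. Theorem 2 includes full-rank states and exempts exactly the product states.

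Van Enter [25] constructed block-spin maps that make Ising measures non-Gibbsian at arbitrarily high temperature. Non-Gibbsianness can be caused by exceptional configurations, so it does not by itself bound an average such as the CMI. Theorem 2 is also similar in spirit to the result of Ornstein and Weiss [26] that an ergodic finite-state process can be recoded to be bilaterally deterministic. Their recoding is not confined to disjoint blocks of bounded size. Under that constraint, Theorem 1 shows that one-dimensional high-temperature states keep a finite Markov length.

## References

[1] Y. Zhang and S. Gopalakrishnan, *Conditional mutual information and information-theoretic phases of decohered Gibbs states*, arXiv:2502.13210.

[2] S. Sang and T. H. Hsieh, *Stability of mixed-state quantum phases via finite Markov length*, Phys. Rev. Lett. **134**, 070403 (2025).

[3] A. Bakshi, A. Liu, A. Moitra and E. Tang, *A Dobrushin condition for quantum Markov chains: Rapid mixing and conditional mutual information at high temperature*, arXiv:2510.08542.

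[4] A. D. Kim, T. H. Yang and J. Y. Lee, *High-temperature Gibbs states are uniformly Markovian and trivial*, arXiv:2611.26626.

[5] *Quantum thermal states are globally Markov at any temperature*, arXiv:2612.29166.

[6] R. Raussendorf, S. Bravyi and J. Harrington, *Long-range quantum entanglement in noisy cluster states*, Phys. Rev. A **71**, 062313 (2005).

[7] D. Harley and R. König, *Fault-tolerant one-shot entanglement generation with constant-sized quantum devices in the plane*, arXiv:2604.05870.

[8] U. Maurer, *Secret key agreement by public discussion from common information*, IEEE Trans. Inf. Theory **39**, 733 (1993).

[9] A. Bakshi, A. Liu, A. Moitra and E. Tang, *High-temperature Gibbs states are unentangled and efficiently preparable*, FOCS (2024).

[10] R. Kotecký and D. Preiss, *Cluster expansion for abstract polymer models*, Commun. Math. Phys. **103**, 491 (1986).

[11] C. Külske, *Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures*, Commun. Math. Phys. **239**, 29 (2003).

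[12] C. Hirche, I. George, T. Nuradha and M. M. Wilde, *Conditional contraction coefficients and their applications to quantum networks*, arXiv:2608.27171.

[13] A. Lesniewski and M. B. Ruskai, *Monotone Riemannian metrics and relative entropy on noncommutative probability spaces*, J. Math. Phys. **40**, 5702 (1999).

[14] Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, arXiv:1508.06025.

[15] G. D. Forney, *Codes on graphs: normal realizations*, IEEE Trans. Inf. Theory **47**, 520 (2001).

[16] D. Gottesman, *Fault-tolerant quantum computation with local gates*, J. Mod. Opt. **47**, 333 (2000).

[17] P. Gács, *Reliable cellular automata with self-organization*, J. Stat. Phys. **103**, 45 (2001).

[18] M. B. Hastings, *How quantum are non-negative wavefunctions?*, J. Math. Phys. **57**, 015210 (2016).

[19] T.-H. Yang, M. Soleimanifar, T. Bergamaschi and J. Preskill, *When can classical neural networks represent quantum states?*, arXiv:2410.23152.

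[20] P. W. Shor and J. Preskill, *Simple proof of security of the BB84 quantum key distribution protocol*, Phys. Rev. Lett. **85**, 441 (2000).

[21] S. Perseguers et al., *One-shot entanglement generation over long distances in noisy quantum networks*, arXiv:0807.0208.

[22] P. Mazurek et al., *Long-distance quantum communication over noisy networks without long-time quantum memory*, arXiv:1202.1016.

[23] D. C. Newsom and M. Levin, *An instability of the quantum Markov length*, arXiv:2610.12929.

[24] A.-R. Negari, Y. Zou and T. H. Hsieh, *Instability of Markov chains under infinitesimal coherent dissipation*, arXiv:2610.18983.

[25] A. C. D. van Enter, *Ill-defined block-spin transformations at arbitrarily high temperatures*, J. Stat. Phys. **83**, 761 (1996).

[26] D. S. Ornstein and B. Weiss, *Every transformation is bilaterally deterministic*, Israel J. Math. **21**, 154 (1975).
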